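# Superstatistics in the Rosenzweig–Porter model: smooth transport to Wigner–Dyson spectra and breakdown at third order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a spectrum with level-number fluctuations of Poisson size, perturbed by a Gaussian orthogonal, unitary or symplectic matrix. The transition parameter $t$ is large, and for independent levels it may grow as a small power of the dimension. We prove that, up to any prescribed power of $1/t$, the perturbed spectrum is locally the image of a Wigner–Dyson spectrum under a random map that is smooth on the scale of $t$ spacings. When the unperturbed number variance grows linearly, this has two consequences for spectrally averaged statistics of consecutive spacings. They are those of a superstatistical mixture through order $t^{-2}$. At order $t^{-3}$ no mixture reproduces them, and we find the term of that order for every smooth scale-invariant statistic, including those of the spacing ratio.

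*Keywords*: Superstatistics, Rosenzweig–Porter model, Transport maps, Spacing ratios, Mixed systems.

## 1. Introduction

The levels of a chaotic quantum system are expected to follow the Wigner–Dyson statistics of the Gaussian ensembles [1, 2], and those of an integrable system to be Poissonian. The standard model between these limits is that of Rosenzweig and Porter [3], a diagonal random matrix plus a Gaussian one. Abul-Magd [4] proposed a different description, based on the superstatistics of Beck and Cohen [5], in which a Gaussian ensemble is averaged over its scale. He concluded that it should apply only to the first stage of the departure from chaos. This leaves two questions. Does a microscopic model produce superstatistics, and where exactly does the first stage end?

For the unitary model the two-level function is known exactly [6]. Leading corrections with the form of a random change of scale were found by Kravtsov and Mirlin for disordered metals, using the $\sigma$-model [7]. They also appear as finite-size terms in the circular ensembles [8].

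The rigorous methods that cover the orthogonal class, on which [4] concentrates, give convergence to Wigner–Dyson statistics [9]. For rigid initial spectra Bourgade [10] matches the spacings up to about $1/t$. This is the size of the leading superstatistical effect, whereas locating the breakdown requires an accuracy beyond $t^{-3}$. Approximate transport maps to the Gaussian ensembles are known for invariant ensembles with a smooth potential [11]. The present model has no such potential.

The present paper constructs a transport map to all orders and uses it to answer both questions. We use the deterministic flow associated with a diffusion, as in Otto and Villani and in Kim and Milman [12]. The main new step is to show that its velocity, which is defined only at the eigenvalues, is a smooth function of the energy on the scale $t$.

## 2. Superstatistics for the Rosenzweig–Porter ensemble

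Fix $\beta\in\{1,2,4\}$. Let $W_t$ be the Brownian motion on real, complex or quaternion self-adjoint $N\times N$ matrices with density proportional to $\exp(-\beta\,\mathrm{Tr}\,W^2/4t)$. An off-diagonal element has mean square $t$. We study

$$H=A+W_t, \tag{1}$$

with $A$ diagonal and independent of $W$. Label the levels of $A$ increasingly, with $a_0<0\le a_1$. Let $x_j$ be the eigenvalue of $H$ with the same rank as $a_j$, and put $d_j=x_{j+1}-x_j$.

Write $\#I$ for the number of levels of $A$ in an interval $I$. We assume that, for fixed constants $K_p$, all $I\subset[-R,R]$, all $p\ge1$ and all $r\ge R$,

$$\big\|\#I-|I|\big\|_{L^p}\le K_p(1+|I|)^{1/2},\qquad \mathbb E\,\#[-r,r]\le K_1r. \tag{2}$$

For Theorems 2 and 3 we also assume that, for a fixed $\chi>0$ and the same intervals,

$$\big|\mathbb E(\#I-|I|)^2-\chi|I|\big|\le K_1(1+|I|)^{1/2}. \tag{3}$$

In the Rosenzweig–Porter model the diagonal entries of $A/N$ are independent, with a bounded Lipschitz density equal to one at the origin. Then (2) and (3) hold with $\chi=1$ and $R=N^{1/3}$. Our results therefore apply for $t\le N^c$ with a small $c>0$, and in particular when $N\to\infty$ first. The conditions also hold for a Berry–Robnik spectrum [13] with regular fraction $\chi$.

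We denote by $\mathrm{Sine}_\beta$ the stationary bulk limit of the Gaussian ensemble, with unit density.

**Theorem 1.** *For every $\varepsilon>0$ and integer $P\ge1$ there is $C$ with the following property. Suppose that (2) holds with $R\ge t^C$ and that $t$ is large. Then $(A,H)$ can be coupled with a $\mathrm{Sine}_\beta$ process independent of $A$, an increasing enumeration $(y_j)$ of its points, and a random smooth map $\Theta$, such that with probability at least $1-t^{-P}$*

$$|x_j-\Theta(y_j)|\le t^{-P},\qquad |y_j-j|\le t^\varepsilon\qquad(|j|\le t^P),$$

$$\big|\partial_y^k\big(\Theta(y)-y\big)\big|\le t^{1/2-k+\varepsilon}\qquad(1\le k\le P,\ |y|\le2t^P).$$

An *observable* is a bounded function $f$ of $\ell$ consecutive spacings whose derivatives of all orders in the logarithms of the spacings are bounded. Put $L=\lceil t^5\rceil$ and

$$\langle f\rangle_H=\frac1L\sum_{j=1}^L\mathbb E f(d_j,\dots,d_{j+\ell-1}),\qquad \langle f\rangle=\mathbb Ef(\gamma_1,\dots,\gamma_\ell).$$

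Here $(\gamma_j)$ is the stationary sequence of $\mathrm{Sine}_\beta$ spacings, seen from a typical level.

**Theorem 2.** *Let $\varepsilon>0$, let $t$ be large, and assume (2) and (3) with $R\ge t^{C(\varepsilon)}$. There is a probability measure $\mu$ such that, for every observable $f$,*

$$\langle f\rangle_H=\int\big\langle f(\sigma\,\cdot)\big\rangle\,d\mu(\sigma)+O(t^{-5/2+\varepsilon}). \tag{4}$$

*It is supported within $t^{-1/2+\varepsilon}$ of $1$. Its mean is $1$ and its variance is $\chi/(2\pi^2t)$, both up to $O(t^{-3/2+\varepsilon})$.*

The inverse variance in [4] is proportional to $\sigma^{-2}$. The effective non-extensivity parameter defined there is thus $q=1+2\chi/(\pi^2t)+O(t^{-3/2+\varepsilon})$.

Now put $u_0=0$, $u_a=\gamma_1+\dots+\gamma_a$, and

$$\mathcal Kf=\frac{d^2}{dv^2}\Big|_{v=0}f\Big(\frac{e^{vu_1}-e^{vu_0}}v,\dots,\frac{e^{vu_\ell}-e^{vu_{\ell-1}}}v\Big).$$

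**Theorem 3.** *Under the assumptions of Theorem 2, every scale-invariant observable satisfies*

$$\langle f\rangle_H=\langle f\rangle+\frac{\chi}{8\pi^4t^3}\langle\mathcal Kf\rangle+O(t^{-7/2+\varepsilon}). \tag{5}$$

For a function $f=F(\log(\gamma_2/\gamma_1))$ of the spacing ratio,

$$\mathcal Kf=\tfrac14(\gamma_1+\gamma_2)^2F''+\tfrac1{12}(\gamma_2^2-\gamma_1^2)F'.$$

For the cross ratio $f=\gamma_1\gamma_3/[(\gamma_1+\gamma_2)(\gamma_2+\gamma_3)]$,

$$\mathcal Kf=-\tfrac16\gamma_2(\gamma_1+\gamma_2+\gamma_3)f<0.$$

Every scale mixture gives the cross ratio the mean $\langle f\rangle$ exactly. Hence no choice of $\mu$ makes the error in (4) $o(t^{-3})$.

## 3. Level density

We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>t^\varepsilon Y)=O(t^{-D})$ for all $\varepsilon,D>0$, uniformly in the parameters. The sizes $n$ and $T$ below are fixed powers of $t$. Our random quantities have moments polynomial in $n$, so $\prec$ passes through conditional expectations and integrals. Square brackets, as in $\varphi[x,y]$, denote divided differences.

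### 3.1. Short spectra

Call a deterministic spectrum $a_{-n},\dots,a_n$ *short* if

$$a_0\prec1,\qquad a_j-a_i-(j-i)\prec|j-i|^{1/2}.$$

We consider times $ct\le s\le T\le n^{1/400}$, and call $|z|\le Cn^{3/5}$ the *bulk*. The constants $c$ and $C$ are arbitrary, so these ranges may be shrunk a bounded number of times without comment.

Summation by parts gives $m_0(\omega):=\sum(a_j-\omega)^{-1}=i\pi+O_\prec((\mathrm{Im}\,\omega)^{-1/2})$ in the bulk, for $\mathrm{Im}\,\omega\ge1$. The smoothed level density $\rho_s$ of $A+W_s$ is the free convolution [14]. Its Stieltjes transform is $m_s(z)=m_0(\omega)$, where $\omega=z+sm_s(z)$.

The equation for $\omega$ is a contraction near $z+i\pi s$, even for $\mathrm{Im}\,z>-s$. Cauchy's estimates then give

$$\partial_z^k(m_s-i\pi)\prec s^{-1/2-k} \tag{6}$$

in the bulk, for $0\le\mathrm{Im}\,z\le s$. Moreover $\rho_s\prec1$ on the whole line, since $\mathrm{Im}\,m_0\prec1+1/\mathrm{Im}\,\omega$ and $\mathrm{Im}\,\omega=\pi s\rho_s$.

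Let $\nu_s(E)=\int_{-\infty}^E\rho_s-n-\frac12$. We have $\int\log(x-z)\rho_s\,dx=\sum\log(a_j-\omega)+sm_s^2/2$. The imaginary part of this identity, together with (6), gives in the bulk

$$\nu_s(0)\prec\sqrt s,\qquad \nu_s(E)-\nu_s(E')-(E-E')\prec|E-E'|^{1/2}. \tag{7}$$

We use the rigidity theorem of Huang and Landon [15, Corollary 3.2]. In our units it applies to any initial levels of size $O(n)$, at these times, for every $\beta\ge1$. It implies that the counting functions of the eigenvalues and of $\rho_s$ differ by $O_\prec(1)$ on the whole line. Thus, simultaneously for all $\varphi$,

$$\sum_j\varphi(x_j)-\int\varphi\rho_s\prec\int|\varphi'|. \tag{8}$$

### 3.2. Distant levels

**Lemma 1.** *Let $M$ be large and $1\le s\le M$. Let a fixed matrix have eigenvalues with $\sum_j(1+|x_j^\circ-E|)^{-1}\le M$ for all real $E$. Adjoin levels $c_l$ with $\sum c_l^{-2}\le M^{-100}$, and add Gaussian entries as in $W_s$ to the new rows and columns. Label the new eigenvalues $x_j$ by shifting ranks by the number of negative $c_l$, and put $b=\sum1/c_l$. With probability at least $1-1/M$,*

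$$|x_j+sb-x_j^\circ|\le1/M\quad\text{whenever }|x_j^\circ|\le M.$$

*Proof.* Adjoin the levels one at a time. After $l$ steps let $b_l$ be the partial sum of $b$, and let $z_j$ be the eigenvalues shifted by $sb_l$. With arguments in $(-\pi,0)$, put

$$\Psi_l(z)=\sum_j\log(z_j-z)+b_lz+i\pi\,\#\{k\le l:c_k<0\},\qquad\Phi_l=-\Psi_l'.$$

Let $c=c_{l+1}$ and $z'=z-s/c$. The Schur complement formula gives, up to a real constant,

$$\Psi_{l+1}(z)=\Psi_l(z')+\frac zc+\log\Big(1-\frac{z'+s\Phi_l(z')-\zeta(z')}c\Big).$$

Here $\zeta(z)=w_0-\sum_j(|w_j|^2-s)/(z_j-z)$, where $w$ is the new Gaussian row in the old eigenbasis. It is conditionally centred. On expanding in $1/c$, the first-order terms cancel except for $\zeta/c$.

Fix $z=E+iM^{-8}$, with $|E|\le2M$ at distance at least $M^{-3}$ from the $x_j^\circ$. Then $\Phi_0(z)=O(M^4)$ and $\mathrm{Im}\,\Phi_0(z)=O(1/M)$. Stop if $|\Phi_l(z)-\Phi_0(z)|$ exceeds $1/100$. Before that, $\Phi_l^{(k)}=O(M^{8k})$ near $z$ for $k\ge1$, and $\zeta,\zeta'$ have conditional $L^4$ norms $O(M^{13})$.

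Outside events of total probability $O(M^{-10})$, the increments of $\Psi_l(z)$ and $\Phi_l(z)$ are therefore martingale differences of size $M^{13}/|c|$ plus remainders of mean size $O(M^{30}/c^2)$. By the Doob and Markov inequalities, neither quantity ever moves by $1/100$, with probability $1-O(M^{-10})$.

At the end $\mathrm{Im}\,\Phi(z)\le1$, so $\Phi$ varies by $O(1)$ on the segment $[E,z]$. Hence $\mathrm{Im}\,\Psi(E)=\mathrm{Im}\,\Psi(z)+O(M^{-4})$, and the same holds at the start. The integer $-\mathrm{Im}\,\Psi(E)/\pi$, which is the shifted counting function, is thus unchanged. Apply this at such a point $E$ within $1/M$ on each side of each of the $O(M^2)$ levels $x_j^\circ\in[-M,M]$. ∎

### 3.3. Wigner–Dyson spectra

We use the following standard facts [2, 16]. The Gaussian ensemble with unit central density has a bounded one-point function and converges locally to $\mathrm{Sine}_\beta$. Its Stieltjes transform at $i\eta$ differs from $i\pi$ by $O(1/\eta)+o(1)$ in $L^2$. The process $\mathrm{Sine}_\beta$ has a bounded two-point function, and its spacings have all moments. When it is labelled from the origin, $\max_{|j|\le n}|y_j-j|\prec1$.

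Let $\mathcal C$ be the class of smooth functions of finitely many spacings which, together with their logarithmic derivatives, grow at most polynomially in the sum of the spacings. For $g\in\mathcal C$ write $g_j=g(\gamma_j,\gamma_{j+1},\dots)$. For deterministic $c_j$,

$$\mathbb E\Big|\sum c_j(g_j-\langle g\rangle)\Big|\le C_g\Big(\sum c_j^2\Big)^{1/2}. \tag{9}$$

Indeed, the spacings of the circular ensemble are cyclically invariant, and their energy has Hessian at least $\beta\,\mathrm{diag}(\gamma_j^{-2})$. The Brascamp–Lieb inequality [17] gives $\mathrm{Var}\,F\le\beta^{-1}\mathbb E\sum(\gamma_j\partial_jF)^2$, which passes to the limit. Labelling from the origin only weights the law by $\gamma_0$, so (9) holds for that labelling too.

Now let $v$ be a random function supported in a fixed interval of length $O(L)$, with $v\prec1$ and $v'\prec1/u$, where $u\le L$. Summation by parts in blocks of $u$ labels gives

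$$\mathbb E\Big|\sum v(y_j)g_j-\langle g\rangle\int v\Big|\prec Lu^{-1/2}. \tag{10}$$

No independence of $v$ and $y$ is needed here.

## 4. Eigenvalue distribution

Fix a short spectrum. The unordered eigenvalues at time $s$ have density

$$p_s(x)=e^{h(x)}\prod_{j<k}|x_j-x_k|^\beta,\qquad e^{h(x)}=C_s\int e^{-\beta\,\mathrm{Tr}(\mathrm{diag}\,x-UAU^*)^2/4s}\,dU.$$

Put $S_j=\partial_jh$ and $\xi_j=\beta((UAU^*)_{jj}-x_j)/2s$. Let $\mathbb E_x$ be the average over $U$ with the weight above. Then

$$h(x+v)-h(x)=\log\mathbb E_xe^{v\cdot\xi}-\frac{\beta|v|^2}{4s}\ \ge\ S\cdot v-\frac{\beta|v|^2}{4s}. \tag{11}$$

Derivatives of $h$ of each fixed order are bounded by polynomials in $n$ and $|x|$. Also $\max_j|S_j|\prec\sqrt n$, because $S_j$ is the conditional mean of a diagonal element of $-\beta W_s/2s$ in the eigenbasis of $A+W_s$.

The heat equation on matrices reads $\partial_sp=\beta^{-1}\mathrm{div}(pS)$. Differentiating the resulting equation for $h$ gives

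$$\partial_sS_i=\mathcal LS_i+\sum_{k\ne i}\frac{S_k-S_i}{(x_k-x_i)^2},\qquad \mathcal L=\frac\Delta\beta+\sum_j\Big(\sum_{k\ne j}\frac1{x_j-x_k}+\frac{2S_j}\beta\Big)\partial_j. \tag{12}$$

The operator $\mathcal L$ generates the time-reversed eigenvalue process. For smooth symmetric $Y_r(x)$ with polynomially bounded derivatives,

$$Y_s=\mathbb E\Big[Y_{s/2}+\int_{s/2}^s(\partial_r-\mathcal L)Y_r\,dr\ \Big|\ x(s)\Big], \tag{13}$$

where $Y_r$ is evaluated at $x(r)$.

### 4.1. Moving the eigenvalues

**Lemma 2.** *For $x_i$ in the bulk, $\log\mathbb E_xe^{\sqrt s|\xi_i|}\prec1$, and so $S_i\prec s^{-1/2}$. For each $\delta>0$, with overwhelming probability, all $S_l(x+v)$ are holomorphic and polynomially bounded for complex $v$ supported on bulk labels with $\sum|v_j|\le\sqrt s\,t^{-\delta/2}$.*

*Proof.* Let a bar denote the average over $\tau\in[\sqrt s,3\sqrt s]$. The sum $\sum_i\overline{p(x+\tau e_i)}/p(x)$ has mean $2n+1$. By the Markov and Jensen inequalities,

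$$\overline{\log p(x+\tau e_i)}-\log p(x)\le O_\prec(1).$$

We next bound the change of the Vandermonde factor from below. Let $V(z)=\sum_j\log|x_j-z|$ and $y=x_i+\tau$. We have $\sum_{j\ne i}\log|x_j-x_i|\le V(x_i+i)$. Since unit intervals contain $O_\prec(1)$ eigenvalues, $\overline{V(y+i)-V(y)}\prec1$.

To compare $V(y+i)$ with $V(x_i+i)$, integrate $\sum(x_j-z)^{-1}$ along a path that rises to height $\sqrt s$, crosses, and descends. By (6) and (8) the integrand is $i\pi+O_\prec(1/\mathrm{Im}\,z)$, so the difference is $O_\prec(1)$.

The averaged logarithm of the Vandermonde factor therefore drops by at most $O_\prec(1)$, and $\overline{h(x+\tau e_i)}-h(x)\le O_\prec(1)$. By (11) and convexity, $\log\mathbb E_xe^{2\sqrt s\,\xi_i}\le O_\prec(1)$. Negative $\tau$ gives the other sign. Hölder's inequality now gives $|\mathbb E_xe^{v\cdot\xi}-1|\le\frac12$ for the stated $v$. ∎

**Lemma 3.** *Let $\varphi(x)=\varphi_0((x-w)/\lambda)$, with $\varphi_0\in C_c^\infty$, $w$ in the bulk and $1\le\lambda\le s$. If $|\kappa|\le t^{-\varepsilon}$, every estimate $\prec$ valid at $x$ is also valid at $(x_j+\kappa\varphi(x_j))_j$. Moreover*

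$$\sum\varphi(x_j)S_j=\beta\int\varphi\rho_s\,\mathrm{Re}\,m_s+O_\prec(1). \tag{14}$$

*Proof.* This is the change of variables behind the loop equations [18]. Let $r(\kappa)$ be the ratio of the densities at the shifted point and at $x$, multiplied by the Jacobian. Then $\mathbb Er(\kappa)=1$. Since $\sum\varphi(x_j)^2\prec s$ and $\sum\varphi[x_j,x_k]^2\prec1$, (11) gives

$$\log r(\kappa)\ge\kappa Y-O_\prec(\kappa^2),\qquad Y=\sum\varphi(x_j)S_j+\beta\sum_{j<k}\varphi[x_j,x_k]+\sum\varphi'(x_j).$$

Outside probability $O(t^{-D})$ we have $r(\pm\kappa)\le t^D$. Hence $|\kappa Y|\le D\log t+1$ and $r(\kappa)\ge t^{-D}/10$. The second bound proves the first assertion. The first bound gives $Y\prec1$, which becomes (14) when (8) is applied to each variable of the double sum. ∎

### 4.2. Interpolation between the eigenvalues

Fix $s$ and a small $\delta>0$, and consider times $r\in[cs,s]$. Put $\lambda_1=\sqrt s\,t^{-\delta}$ and $\lambda_2=\sqrt s\,t^{-2\delta}$.

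Given data $f_j$, fit a polynomial of degree $p$ by least squares, with weights $\varpi(u_j)$. Here $u_j=(x_j-z)/\lambda$ and $\varpi$ is a smooth bump. The value of the fit at $z$ is

$$\mathcal R_\lambda[f](z)=\frac1\lambda\sum_j\sum_{a\le p}c_a\,\varpi(u_j)u_j^a\,f_j, \tag{15}$$

where $(c_a)$ is a row of the inverse Gram matrix. In the bulk the Gram matrix is close to a fixed invertible one. Away from that matrix we cut the inverse off smoothly, so that (15) is defined for all $x$ and $z$. Set

$$S(z)=\mathcal R_{\lambda_1}[S_j](z),\qquad K(z,w)=\mathcal R_{\lambda_2}[\partial_{x_j}S(z)](w).$$

These are symmetric functions of $x$. A quantity is *negligible* if it is $O_\prec(n^{-D})$, where $D$ can be made as large as we wish by increasing $p$. We use two elementary facts.

(a) Let $F$ be symmetric. A divided difference of order $k$ of the data $\partial_jF$ at the nodes $x_j$ is bounded by the derivatives of $F$ of order $k+1$ in those coordinates, on the cube spanned by the nodes. Indeed, it arises from $\partial_jF$ by $k$ operations $G\mapsto(G-G\circ(ab))/(x_a-x_b)$, where $(ab)$ is a transposition. Each operation averages $(\partial_a-\partial_b)G$ along a segment.

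(b) Suppose $|f^{(k)}|\le C_kn^C\lambda^{-k}$ for all $k$, with $\lambda\ge t^{1/4}$. If $f\prec\theta$ on a set with gaps $O_\prec(1)$, then $f^{(k)}\prec\theta\lambda^{-k}$ up to a negligible error. This follows from Taylor's formula on intervals of length $\lambda t^{-\varepsilon}$.

By Lemma 2, (a) and Newton's interpolation formula, the data $S_j$ agree with a polynomial of degree $p$ on intervals of length $2\lambda_1$, up to a negligible error. The same argument applies to $\partial_{x_j}S(z)$ on intervals of length $2\lambda_2$, because each $x_j$-derivative of $S(z)$ gains a factor $1/\lambda_1$. Hence

$$e_i:=S_i-S(x_i)\qquad\text{and}\qquad\partial_{x_j}S(z)-K(z,x_j)$$

are negligible in the bulk.

These bounds persist within distance $n^{-10}$ of $(r,x)$, where the weight in $\mathbb E_x$ changes by a bounded factor. Interpolation with the polynomial bounds on third derivatives shows that the first two derivatives of $e_i$ are negligible too. In particular $K(x_i,x_j)=\partial_i\partial_jh$ for $i\ne j$, up to a negligible error. By (b), $K(z,w)-K(w,z)$ is negligible.

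Insert $S_i=S(x_i)+e_i$ in (12). The terms containing $e$ are negligible even when two eigenvalues are close. This is because $e_k$ is $e_i$ with $x_i$ and $x_k$ exchanged, so the singular terms combine into Taylor remainders. The chain rule gives, at $z=x_i$,

$$(\partial_r-\mathcal L)S=\sum_kS[z,z,x_k]+\Big(\frac1\beta-\frac12\Big)S''+\frac2\beta\big(SS'+\partial_1K(z,z)\big), \tag{16}$$

where $\mathcal L$ acts at fixed $z$. By (b), the equation extends to all $z$ in the bulk.

The error in (16) is negligible, apart from the contribution of values of $S$ at distance of order $n^{3/5}$ or more from $z$. The $k$-th derivative of such a contribution is $O_\prec(n^{-1/10-3k/5})$, and we call it *remote*.

From now on $S$, and $K$ in each variable, are cut off smoothly outside the bulk. Define

$$\mathcal Dg(z)=\sum_kg[z,x_k]-\mathrm{p.v.}\!\int g[z,y]\,dy,\qquad Q=(\partial_r-\mathcal L+\pi|\partial_z|)S.$$

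Since $\mathrm{p.v.}\int g[z,z,y]\,dy=-\pi|\partial_z|g$, equation (16) becomes a conservation law. Up to negligible and remote terms,

$$Q=\partial_zJ,\qquad J=\mathcal DS+\Big(\frac1\beta-\frac12\Big)S'+\frac{S^2+K(z,z)}\beta. \tag{17}$$

By (13),

$$S_s=\mathbb E\Big[e^{-\pi s|\partial|/2}S_{s/2}+\int_{s/2}^se^{-\pi(s-r)|\partial|}Q_r\,dr\ \Big|\ x(s)\Big]. \tag{18}$$

### 4.3. Smoothness on the scale $s$

Since $\delta$ is arbitrary, factors $t^{O(\delta)}$ are absorbed in $\prec$ in the next statement.

**Proposition 4.** *In the bulk, for each $k\ge0$,*

$$\partial_z^kS\prec s^{-1/2-k},\qquad\partial_z^k(S-\beta\,\mathrm{Re}\,m_s)\prec s^{-1-k},\qquad\partial_z^k(Q-\mathbb EQ)\prec s^{-5/2-k}+n^{-1/10}.$$

*Proof.* We first bound the two less explicit terms of $J$. For $g$ supported in the bulk and $1\le\eta\le\sqrt s$,

$$\mathcal Dg\prec\|g\|_\infty/\eta+\eta\|g'\|_\infty. \tag{19}$$

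To see this, split $g[z,y]$ into

$$\frac{\eta^2\,g[z,y]}{(y-z)^2+\eta^2}\qquad\text{and}\qquad(g(y)-g(z))\,\mathrm{Re}\frac1{y-z-i\eta}.$$

The first part contributes $O_\prec(\eta\|g'\|_\infty)$. The second is handled by (6) and (8).

Next let $\Lambda$ be either the identity or a smooth high-frequency projection in $z$. For deterministic $c$ and $\theta\ge n^{-D}$,

$$\Lambda S(z)-c\prec\theta\quad\Longrightarrow\quad\Lambda K(z,w)\prec\theta/\lambda_2. \tag{20}$$

Take $\varphi(x)=\varpi(u)u^a$ with $u=(x-w)/\lambda_2$. Let $F(\kappa)$ be $\Lambda S(z)-c$ evaluated at $x+\kappa\varphi(x)$. By Lemma 3, $F(\kappa)\prec\theta$ for $|\kappa|\le t^{-\varepsilon}$. By Lemma 2 and $\sum|\varphi(x_j)|\prec\lambda_2$, we have $|F^{(k)}|\le C_kn^C$ there. Polynomial interpolation gives $F'(0)\prec\theta$, and (15) gives (20).

*Removal of high frequencies.* Let $\Omega$ be a constant multiple of $t^\delta/s$. Let $\Pi$ be a smooth Fourier multiplier equal to $0$ on frequencies below $\Omega$ and to $1$ above $2\Omega$. Let $\Pi'$ be the same multiplier with $\Omega/10$ in place of $\Omega$. We claim that

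$$\Pi'S\prec\theta\ \text{ at times in }[r/2,r]\quad\Longrightarrow\quad\Pi S_r\prec\theta s^{-1/5}+\text{negligible}. \tag{21}$$

Write $S=S_{\rm lo}+S_{\rm hi}$ with $S_{\rm hi}=\Pi'S$. Let $K_{\rm lo}$ be $K$ with $1-\Pi'$ applied in both variables. The functions $S_{\rm lo}[z,x_k]$, $S_{\rm lo}'$, $S_{\rm lo}^2$ and $K_{\rm lo}(z,z)$ are entire of exponential type less than $\Omega$, whatever the positions $x_k$. So is the Hilbert transform of $S_{\rm lo}$. Thus $\Pi$ annihilates their contribution to $J$.

Consider the remaining terms of $J$. By (b), $S_{\rm hi}'\prec\theta/\lambda_2$. Hence (19) with $\eta=\sqrt{\lambda_2}$ gives $\mathcal DS_{\rm hi}\prec\theta/\sqrt{\lambda_2}$, apart from a remote contribution to $Q$. By Lemma 2, $S^2-S_{\rm lo}^2\prec\theta s^{-1/2}$. By (20) and the symmetry of $K$, we have $K-K_{\rm lo}\prec\theta/\lambda_2$. All these terms are $O_\prec(\theta s^{-1/5})$.

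Now apply $\Pi$ to (18) at time $r$. The initial term is negligible, because $r\Omega\ge ct^\delta$. The kernel of $\Pi e^{-\pi u|\partial|}$ annihilates polynomials and decays rapidly beyond distance $s$, so remote terms and the exterior of the bulk contribute negligibly. The derivative of this kernel has $L^1$ norm $O(1/u)$. The time integral therefore costs only a logarithm, if we use the polynomial bound on $Q$ for $u$ below a large negative power of $n$. This proves (21).

Start from $\theta=s^{-1/2}$ and iterate (21) a bounded number of times. We find that $\Pi S$ is negligible, and hence so is $\Pi Q$. Bernstein's inequality gives the first assertion.

*Size of the fluctuations.* Apply (14) with $\lambda=st^{-2\delta}$ and a $\varphi_0$ of integral one with many vanishing moments. By (8) and the smoothness just proved, $S-\beta\,\mathrm{Re}\,m_s\prec1/s$. Fact (b) gives the second assertion.

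Finally write $S=\mathbb ES+\tilde S$. Then $\mathcal D\tilde S\prec s^{-3/2}$, by (19) with $\eta=\sqrt s$. By (8), $\mathcal D(\mathbb ES)$ is deterministic up to $O_\prec(s^{-3/2})$. So are $S'$ and $S^2$, while $K\prec s^{-3/2}$ by (20). Thus $J-\mathbb EJ\prec s^{-3/2}$. Since $\Pi Q$ is negligible, Bernstein's inequality gives the third assertion. ∎

Applying (16) on a larger bulk also shows that $Q\prec1$ where the cutoff acts. That region therefore contributes $O_\prec(n^{-1/2})$ to (18) and its derivatives near the origin.

## 5. Transport to the Wigner–Dyson spectrum

We now prove Theorem 1. Put $M=t^{2P+2}$ and $R_1=M^{200}$. We prove it for every deterministic $A$ such that

$$(a_j)_{|j|\le R_1}\text{ is short},\qquad\sum_{|j|>R_1}a_j^{-2}\le R_1^{-1/2}. \tag{22}$$

By (2), with $R\ge2R_1$, and Markov's inequality, a random $A$ satisfies (22) outside probability $O(1/M)$. Since $y$ will have the law $\mathrm{Sine}_\beta$ for every $A$, it will be independent of $A$.

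Put $T=R_1^4$ and $n=T^{400}$. Let $(b_j)$ be the spectrum, labelled from the origin, of an independent Gaussian matrix with unit central density. Its dimension will tend to infinity. Let $B=(b_j)_{|j|\le n}$.

Define a spectrum $\tilde A$ by $\tilde a_j=a_j$ for $|j|\le R_1$ and $\tilde a_j=b_j$ for $2R_1\le|j|\le n$, with $\tilde a_j-b_j$ linear in between. After reordering, $\tilde A$ is short, and $\|\tilde A-B\|_{\rm HS}\prec R_1$.

Apply Lemma 1 to $A$ and to $\tilde A$, starting from their common block. By (7), the labels $|j|\le t^P$ are covered. At time $t$ these eigenvalues agree up to $2/M$ and a common translation. We may therefore replace $A$ by $\tilde A$.

Condition on $\tilde A$, let $X(t)$ have density $p_t$, and solve

$$\dot X_j=-S_j(s,X)/\beta,\qquad t\le s\le T. \tag{23}$$

This vector field is globally Lipschitz and commutes with permutations, so the order of the points is preserved. The equation $\partial_sp=\beta^{-1}\mathrm{div}(pS)$ shows that $X(s)$ has density $p_s$.

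Choose the interpolation of Section 4.2 on each dyadic time interval. Let $\Theta$ be the flow of $\dot z=-S(z;s,X(s))/\beta$ from time $T$ back to time $t$. Proposition 4 gives

$$\int_t^T\sup_{\rm bulk}|\partial_z^kS|\,ds\prec t^{1/2-k}\qquad(k\ge1).$$

The variational equations then give $\partial^k(\Theta-\mathrm{id})\prec t^{1/2-k}$. Since the $e_j$ are negligible, so is $X_j(t)-\Theta(X_j(T))$.

It remains to identify $X(T)$. The Gaussian laws of $\tilde A+W_T$ and $B+W_T$ are at total variation distance $O_\prec(R_1/\sqrt T)=O_\prec(1/R_1)$. So we may take $X(T)$ to be the spectrum of $B+W_T$.

The matrix $B$ is within $O_\prec(1)$ in norm of the integer spectrum, for which $\nu_T(0)=0$ by symmetry. Weyl's inequality, (6) and (8) give $X_j(T)=j+O_\prec(1)$ for $|j|\le t^P$.

Now restore the levels $b_j$ with $|j|>n$, using Lemma 1 with $M=T^2$. By Section 3.3, outside probability $O(1/T)$, their inverse squares sum to at most $n^{-1/2}$ and their inverses sum to $O(n^{-1/3})$. For the latter bound, compare the Stieltjes transforms of the full and the truncated spectrum at $i\sqrt n$.

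The $X_j(T)$ are therefore within $O(T^{-2})$ of consecutive eigenvalues of a Gaussian matrix. As its dimension tends to infinity, these converge to $\mathrm{Sine}_\beta$. Gluing the couplings proves Theorem 1. ∎

## 6. Spacing distributions

Here we take $T=t^{20}$ and fix $\varepsilon$. We allow a factor $t^{O(\varepsilon)}$ in $\prec$, and rename $\varepsilon$ at the end.

Condition on $A$. By Theorem 1, all spacings entering $\langle f\rangle_H$ exceed $t^{-20}$ outside probability $O(t^{-10})$. Lemma 1 therefore lets us replace $A$ by a short central block, with $n$ a high power of $t$. Errors of order $n^{-1/10}T^{O(1)}$ can then be omitted.

### 6.1. The unfolded flow

Put $\hat x_j=\nu_s(x_j)$, so that $\hat x_j=j+O_\prec(1)$. Since $\partial_s\nu_s=\rho_s\mathrm{Re}\,m_s$, the flow (23) moves $\hat x_j$ with velocity $-Z_s(\hat x_j)$, where

$$Z_s=\big[\rho_s(S/\beta-\mathrm{Re}\,m_s)\big]\circ\nu_s^{-1},\qquad Z_s^{(k)}\prec s^{-1-k}. \tag{24}$$

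A *weight of size* $\theta$ is a function supported in $[-L,2L]$ with $w^{(k)}\prec\theta t^{-k}$. Let $w_0$ be a weight of size one that equals the indicator of $[0,L]$, except within $t$ of the endpoints. For $g\in\mathcal C$ put

$$G_s[w,g]=\frac1L\sum_jw(\hat x_j)\,g(\hat x_{j+1}-\hat x_j,\dots),\qquad\bar w=\frac1L\int w.$$

Let $D_kg$ be the derivative of $g$ at $\kappa=0$ under $u_a\mapsto u_a+\kappa u_a^k$. Thus $D=D_1$ generates dilations. Put $\alpha(g)=\langle g\rangle-\langle Dg\rangle$.

**Lemma 5.** *Let $t\le s\le T$, and let $w$ be a random weight of size $\theta$.*

*(a) $\mathbb E|G_s[w,g]-\langle g\rangle\bar w|\prec\theta t^{-1/2}$.*

*(b) Suppose that $\langle g\rangle=\langle Dg\rangle=0$, and that $w$ is determined by the eigenvalue process up to time $s-u$, with $1\le u\le t/2$. Then $\mathbb EG_s[w,g]\prec\theta u^{-3/2}$.*

*(c) If $w$ is deterministic, then $\mathbb EG_T[w,g]=\langle g\rangle\bar w+O_\prec(\theta t^{-2})$. For $w=w_0$ the error is $O_\prec(t/L)$.*

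*Proof.* In (b) we may assume $u\ge t^\varepsilon$. By (7) and (8), the spectrum at time $s-u$, relabelled from the origin, satisfies (22). Apply Section 5 conditionally on the past, with $u$ in place of $t$ and with $P$ large.

This gives $\hat x_j=y_j+\psi(y_j)$, up to an arbitrarily small power of $t$, where $y$ is conditionally $\mathrm{Sine}_\beta$. We have $\psi\prec1$, because both $\hat x_j$ and $y_j$ are $j+O_\prec(1)$. Interpolation with the bound on high derivatives gives $\psi^{(k)}\prec u^{-k}$. Hence

$$G_s[w,g]=\frac1L\sum_j\Big(w(y_j)g_j+(w'\psi)(y_j)g_j+(w\psi')(y_j)(Dg)_j\Big)+O_\prec(\theta u^{-2}).$$

In (b), the first term has conditional mean zero by stationarity, and (10) bounds the other two. Part (a) follows from (10) with $u=t/2$.

For (c), use Theorem 1 at time $T$. On the window, $\psi=c+O_\prec(L/T)$ with a random constant $c\prec1$, and $\psi'\prec1/T$. Up to $O_\prec(\theta t^{-2})$, the shift by $c$ contributes $cL^{-1}\sum w'(j)g_j$. This is $O_\prec(\theta t^{-2})$ in mean, by (9) and $\int w'=0$. For $w_0$ the shift affects only $O_\prec(t)$ terms. ∎

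The next lemma decouples the velocity from the microscopic configuration.

**Lemma 6.** *Let $v=wZ_s^{(k)}$, where $w$ is a deterministic weight of size $\theta_0$, and put $\theta=\theta_0s^{-1-k}$. Then*

$$\mathbb EG_s[v,g]=\langle g\rangle\,\mathbb E\bar v+\alpha(g)\,c+O_\prec(\theta t^{-3/2}),$$

*where $c\prec\theta/t$ does not depend on $g$.*

*Proof.* Write $g=\alpha(g)+\langle Dg\rangle\gamma_1+\tilde g$, so that $\langle\tilde g\rangle=\langle D\tilde g\rangle=0$. Put $c=\mathbb E(G_s[v,1]-\bar v)$, which is $O_\prec(\theta/t)$ by (8). Taylor's formula and Lemma 5(a) give

$$\mathbb EG_s[v,\gamma_1]=\mathbb E\bar v-\tfrac12\mathbb EG_s[v',\gamma_1^2]+O_\prec(\theta t^{-2})=\mathbb E\bar v+O_\prec(\theta t^{-3/2}).$$

It remains to treat $\tilde g$. Subtract its mean from (18) and use Proposition 4. This represents $v$ as

$$v=\mathbb E\Big[v_*+\int_{s/2}^sv_r\,dr\ \Big|\ x(s)\Big].$$

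Here $v_*$ is a weight of size $\theta$ determined at time $s/2$, and $v_r$ is a weight of size $\theta s^{-3/2}$ determined at time $r$. The quantity $G_s[v,\tilde g]$ is linear in $v$ and otherwise depends only on $x(s)$. Lemma 5(b) therefore gives

$$\mathbb EG_s[v,\tilde g]\prec\theta t^{-3/2}+\theta s^{-3/2}\int_0^{s/2}\big(1+\min(u,t)\big)^{-3/2}du\prec\theta t^{-3/2}.\qquad∎$$

Differentiating along the flow and using (24), we get, for deterministic $w$ of size $\theta$,

$$\mathbb EG_t[w,g]=\mathbb EG_T[w,g]+\int_t^T\mathbb E\Big(G_s[w'Z_s,g]+\sum_{k=1}^3\frac{G_s[wZ_s^{(k)},D_kg]}{k!}\Big)ds+O_\prec(\theta t^{-4}).$$

Insert Lemmas 5(c) and 6, and use $\overline{wZ'}=-\overline{w'Z}$. This yields

$$\mathbb EG_t[w,g]=\langle g\rangle\bar w+\alpha(g)\,c[w]+O_\prec(\theta t^{-2}),\qquad c[w]\prec\theta/t. \tag{25}$$

For $w_0$ the averages $\overline{w_0Z^{(k)}}$ are boundary terms, and we obtain the sharper formula

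$$\mathbb EG_t[w_0,g]=\langle g\rangle+\sum_{k=1}^3\Big(\alpha(D_kg)\,c_k+O_\prec(t^{-k-3/2})\Big)+O_\prec(t^{-4}),\qquad c_k\prec t^{-k-1}. \tag{26}$$

The numbers $c[w]$ and $c_k$ do not depend on $g$. If $Dg=0$, the whole term $k=1$ is absent.

### 6.2. The local scale

Let $\tau=\log(\nu_t^{-1})'$ be the logarithm of the local mean spacing. By (6), $\tau^{(k)}\prec t^{-1/2-k}$. We now use a bar for the average against $w_0/L$.

Put $\phi(x)=t/(x^2+\pi^2t^2)$ and $\varrho(E)=\sum_j\phi(a_j-E)$. The equation for $m_t$ gives $\rho_t=\varrho+O_\prec(t^{-1})$ and $\rho_t'=\varrho'+O_\prec(t^{-2})$. Summation by parts and (3) give

$$\mathbb E(\varrho-1)^2=\chi\!\int\phi^2+O(t^{-3/2}),\qquad\mathbb E\varrho'^2=\chi\!\int\phi'^2+O(t^{-7/2}).$$

By (7), the averaging window is $[0,L]$ up to $O_\prec(\sqrt L)$ in energy. Therefore $\bar\tau\prec1/t$ and

$$\mathbb E\,\overline{\tau^2}=\frac\chi{2\pi^2t}+O_\prec(t^{-3/2}),\qquad\mathbb E\,\overline{\tau'^2}=\frac\chi{4\pi^4t^3}+O_\prec(t^{-7/2}). \tag{27}$$

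### 6.3. Proof of Theorem 2

In terms of the unfolded spacings, with $\tau$ evaluated at $\hat x_j$,

$$f(d_j,\dots)=\sum_{a=0}^4\frac{\tau^a}{a!}D^af+\frac{\tau'}2\big(D_2f+\tau D_2Df\big)+O_\prec(t^{-5/2}).$$

Use (26) for the term $a=0$ and (25) for the others. The weights $\tau'$ and $\tau\tau'$ are total derivatives, so they contribute only $O_\prec(t^{-5/2})$.

Let $\mu_0$ be the law of $\tau$ at a uniform point of the window, averaged over the spectra $A$ that satisfy (22). We obtain

$$\langle f\rangle_H=\int\langle f(e^\tau\cdot)\rangle\,d\mu_0(\tau)+\sum_{a=1}^3\frac{\delta_a}{a!}\langle D^af\rangle+O_\prec(t^{-5/2}),$$

where $\delta_1,\delta_2\prec t^{-3/2}$ and $\delta_3\prec t^{-2}$ do not depend on $f$.

To absorb the $\delta_a$ into a positive measure, consider $\sqrt t\,\tau$. It is $O_\prec(1)$, and its variance is bounded below by (27). We must change its first three moments by prescribed amounts $O_\prec(t^{-1/2})$.

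Mix its law with an atom of mass $p$ at $\pm\kappa$, where $\kappa=t^{O(\varepsilon)}$ is much larger than the preceding $O_\prec(1)$ bounds. Then apply the affine map that gives the required mean and variance. The third moment is continuous in $p$, and for $p\le t^{-1/2}$ it changes by $\pm p\kappa^3(1+o(1))$. So one of the signs and some $p\le t^{-1/2}$ give the required value.

The fourth moment of $\tau$ changes by $O_\prec(t^{-5/2})$, and the fifth is of that order. The law $\mu$ of $e^\tau$ under the new measure satisfies (4). Its mean and variance follow from (7) and (27). ∎

### 6.4. Proof of Theorem 3

Let $Df=0$. Up to translation and scale, the map $\nu_t^{-1}$ near $\hat x_j$ is

$$u+\tfrac12\tau'u^2+\tfrac16(\tau'^2+\tau'')u^3+\dots,$$

with higher coefficients $O_\prec(t^{-7/2})$. Comparison with $(e^{\tau'u}-1)/\tau'$ gives

$$f(d_j,\dots)=f+\tfrac12\tau'D_2f+\tfrac16\tau''D_3f+\tfrac12\tau'^2\mathcal Kf+O_\prec(t^{-7/2}).$$

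The function $D_2f$ is homogeneous of degree one, so $\alpha(D_2f)=0$. By (26), the first term averages to $\langle f\rangle+O_\prec(t^{-7/2})$.

The weights $\tau'$ and $\tau''$ are total derivatives. By (25), and again because $\alpha(D_2f)=0$, the next two terms average to $O_\prec(t^{-7/2})$. The last term averages to $\frac12\overline{\tau'^2}\langle\mathcal Kf\rangle+O_\prec(t^{-4})$. Equation (27) now gives (5). ∎

## 7. Summary and Conclusion

The Rosenzweig–Porter spectrum at large $t$ is locally a smoothly deformed Wigner–Dyson spectrum, in all three symmetry classes and to any fixed order in $1/t$. The slope of the deformation is the fluctuating parameter of superstatistics, and it accounts for the averaged spacing statistics through order $t^{-2}$. Its curvature produces the term (5), which no scale mixture contains. Smooth statistics of spacing ratios accordingly approach their Wigner–Dyson values at the rate $t^{-3}$, while the spacing distribution does so at the rate $t^{-1}$.

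The proof uses a Gaussian perturbation and, for independent levels, the restriction $t\le N^c$. For general observables it places the best exponent in (4) between $5/2$ and $3$. We have not determined that exponent.
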